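\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\rS}{\mathfrak{S}}
\newcommand{\rY}{\mathfrak{Y}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\erisk}{\hat{\mathcal{R}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Sample Complexity of Convex Stochastic Programs\\ without Relatively Complete Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
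\maketitle

\begin{abstract}
We determine how many scenarios are needed to solve a convex stochastic program in $d$ variables whose cost is non-negative and possibly infinite. The goal is a decision that is feasible on an event of probability $1-\eps$ and whose expected cost on this event is at most $1+\gamma$ times the optimal value. At confidence $1-\delta$, the minimax sample size is $\Theta\bigl((d+\log(1/\delta))/(\eps\gamma)\bigr)$. No Lipschitz constant, variance bound or description of the second stage is needed. A random near-minimizer of the sample average attains this rate up to logarithmic factors, and can be drawn in polynomial time for two-stage linear programs. Exact minimizers do not attain it. With $n_2$ second-stage variables they can require $\Omega(dn_2/\eps)$ scenarios for feasibility alone, even if only the right-hand side is random. This settles a question raised by Chen and Luedtke. The upper bounds adapt a technique from PAC-Bayesian learning-to-optimize, in which the risk is conditioned on convergence.
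\end{abstract}

\section{Introduction}
Let $\ell(x,\theta)\in[0,\infty]$ be the cost of a decision $x\in X\subset\R^d$ in a scenario $\theta$, and let $\rS$ be a random scenario. We study the stochastic program
\begin{equation}\label{eq:problem}
\risk^*:=\min_{x\in X}\ \E[\ell(x,\rS)],
\end{equation}
where $\ell(\cdot,\theta)$ is convex and the law of $\rS$ is known only through $N$ independent samples. The main example is the two-stage linear program
\begin{equation}\label{eq:lp}
\ell(x,\theta)=c^Tx+\inf_{y\in\R^{n_2}}\bigl\{q_\theta^Ty \ :\ W_\theta y\ge h_\theta-T_\theta x\bigr\},
\end{equation}
with $m_2$ second-stage constraints. Its cost is infinite whenever the second stage is infeasible. Most sample size estimates exclude this by assuming \emph{relatively complete recourse}. Without that assumption, two difficulties arise:
\begin{enumerate}
\item[i)] A decision that is feasible for all sampled scenarios can be infeasible for a new one. For \eqref{eq:lp}, \citet{CL22} prove that a basic solution of the sample average approximation (SAA) is feasible with probability $1-\eps$ once $N$ is of order $dn_2/\eps$, up to logarithms. They leave open whether $n_2$ has to appear, and report experiments suggesting that it may not. For a deterministic objective, order $d/\eps$ is known to suffice \citep{CG08}.
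\item[ii)] Any positive probability of infeasibility makes the expected cost infinite, so the usual optimality gap carries no information. Ignoring the cost is no remedy, since the result for deterministic objectives then applies trivially. To our knowledge, no sample size depending only on $d$ and the accuracy parameters was known to control feasibility and cost together.
\end{enumerate}
The second difficulty also occurs in learning-to-optimize, where a learned algorithm may diverge on a few problem instances. \citet{SO22} handle it by \emph{conditioning on convergence}. They evaluate the loss on the event that the algorithm behaves well and control the probability of this event. They then observe that a PAC-Bayes bound needs only the lower tail of the non-negative conditioned loss. We carry this idea over to \eqref{eq:problem}. If one conditions on the cheapest scenarios of total probability $1-\eps$, the lower tail can be controlled without any moment assumption. Convexity then supplies priors that are built from few observations.

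\subsection{Our Contributions}
\begin{itemize}
\item We show that $\Theta\bigl((d+\log(1/\delta))/(\eps\gamma)\bigr)$ scenarios are sufficient (Corollary~\ref{cor:main}) and necessary (Theorem~\ref{thm:lower}) for feasibility with probability $1-\eps$ and conditional cost at most $(1+\gamma)\risk^*$. Under a second-moment bound, the same estimator controls the cost conditioned on feasibility itself (Corollary~\ref{cor:additive}).
\item We show that a uniformly random near-minimizer of the SAA problem achieves the multiplicative guarantee with a sample size larger only by logarithmic factors (Theorem~\ref{thm:random}). For \eqref{eq:lp} this is a polynomial-time method whose sample size is independent of $n_2$ and $m_2$.
\item We answer the question of \citet{CL22}. For exact SAA the product $dn_2$ is necessary, however ties are broken (Theorem~\ref{thm:saa}).
\end{itemize}

\section{Related Work}
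We discuss finite-sample results only. For the general theory of stochastic programming, see \citet{SDR21}.

\paragraph{Feasibility of SAA.}
Besides the bound quoted above, \citet{CL22} obtain feasibility and optimality for finite $X$, at distribution-dependent rates. They also study padded problems under assumptions on the support. \citet{Liu20} treats domains that are intersections of finitely many nested families, as well as Lipschitz problems with interior solutions. \citet{LL21} bound the probability of infeasibility through the VC dimension of the feasibility events. For general convex domains, this dimension is infinite already in the plane. \textit{Our upper bounds depend on the problem only through $d$, and they also cover the cost.}

\paragraph{Cost Guarantees.}
The classical estimates assume Lipschitz costs with light tails \citep{SN05}. \citet{BM21} use a median-of-means tournament to treat heavy tails under local regularity conditions. \citet{SS06} and \citet{CCP05} obtain multiplicative guarantees for structured two-stage problems. Their sample sizes are polynomial in the largest ratio of second-stage to first-stage prices. \citet{Swamy11} allows a budget to be exceeded with small probability, with a sample size that still depends on this ratio. \textit{We allow infinite costs and need no such parameter. In exchange, we exclude an event of probability $\eps$, which cannot be avoided.}

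\paragraph{The Scenario Approach.}
Convex programs with a deterministic objective and sampled constraints generalize because few constraints determine the solution \citep{CC05,CG08}. This remains true when some constraints are discarded \citep{CG11}. An SAA solution, in contrast, depends on every scenario through the objective. \textit{Our first estimator applies sampling-and-discarding to batch averages, in the spirit of median-of-means. Conditioning turns the resulting statement about batches into one about single scenarios.}

\paragraph{PAC-Bayes Bounds.}
The conditioned bound of \citet{SO22} is additive and involves the second moment of the initial loss. Bounds for a single draw from the posterior appear in \citet{Cat07} and \citet{BF07}. \citet{LM07} combine PAC-Bayes with sample compression. \textit{Our change of measure is of this standard kind. The new ingredients are a moment-free inequality for the conditioned risk and priors obtained from Helly's theorem for volume.}

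\paragraph{Failure of Empirical Minimizers.}
\citet{Fel16} shows that, for bounded convex losses that are not Lipschitz, some empirical minimizer can fail in dimension two. \citet{BL26} make all minimizers fail for Lipschitz losses, in dimension proportional to the sample size. \textit{In a similar spirit, we let the minimizer encode the sample. We decode it inside a small second-stage linear program, using a construction akin to the deformed products of \citet{AZ99}.}

\section{Preliminaries and Notation}
We write $[n]=\{1,\dots,n\}$, use natural logarithms, and set $e^{-\infty}=0$. The dataset consists of independent copies $\rS_1,\dots,\rS_N$ of $\rS$. A \emph{data-dependent distribution} is a Markov kernel from datasets to $X$. For a non-empty compact convex set $K$, let $\mathcal{U}(K)$ be normalized Lebesgue measure on $K$ within its affine hull. This is a point mass if $K$ is a point.

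We use two known inequalities for non-negative random variables. The first is due to \citet{Fei06}. The second is the lower-tail bound used by \citet{SO22}; see \citet[Exercise~2.9]{BLM13}.

\begin{lemma}\label{lem:tails}
Let $\bar\rY$ be the average of $n$ independent copies of $\rY\ge0$, where $\E[\rY]<\infty$. Then:
\begin{enumerate}
\item[i)] $\PP\{\bar\rY\le(1+1/n)\E[\rY]\}\ge1/13$.
\item[ii)] If $\E[\rY^2]\le\sigma^2$, then $\PP\{\bar\rY\le\E[\rY]-s\}\le\exp(-ns^2/(2\sigma^2))$ for all $s>0$.
\end{enumerate}
\end{lemma}

We also need three Helly-type theorems. The first is the classical one. The second goes back to \citet{Kat71}, and a short proof is included in Appendix~\ref{app:helly}. The third is Theorem~1.1 of \citet{Nas16}, which sharpens \citet{BKP82}.

\begin{lemma}\label{lem:helly}
Let $K$ be the intersection of a finite family of convex sets in $\R^d$.
\begin{enumerate}
\item[i)] If $K=\emptyset$, some subfamily of at most $d+1$ sets has empty intersection.
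\item[ii)] If $K\ne\emptyset$, some subfamily of at most $2d$ sets has an intersection with the same affine hull as $K$.
\item[iii)] If $\vol(K)>0$, some subfamily of at most $2d$ sets has an intersection of volume at most $(c_0d)^{2d}\vol(K)$. Here $c_0\ge1$ is a universal constant.
\end{enumerate}
\end{lemma}

\section{Problem Setup}
The following is our only standing assumption.

\begin{assumption}\label{ass}
The set $X\subset\R^d$ is non-empty, compact and convex. The function $\ell$ is measurable with values in $[0,\infty]$, and each $\ell(\cdot,\theta)$ is convex and lower semicontinuous. Moreover, $\risk^*<\infty$.
\end{assumption}

By Fatou's lemma, \eqref{eq:problem} has a minimizer $x^*$, and $\ell(x^*,\rS)$ is finite almost surely. The diameter of $X$ enters none of our bounds. We work with completed $\sigma$-algebras and omit routine measurability arguments for normal integrands \citep[Chapter~14]{RW98}.

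\begin{remark}
Costs of either sign that have an integrable lower bound can be treated by subtracting $\min_{x\in X}\ell(x,\theta)$. The guarantees then refer to the regret, and $\risk^*$ is the expected value of perfect information.
\end{remark}

\begin{definition}
The \emph{risk} of $x$ is $\risk(x):=\E[\ell(x,\rS)]$. Its \emph{recourse likelihood} is $p(x):=\PP\{\ell(x,\rS)<\infty\}$. For a non-empty index set $T$, its \emph{empirical risk} is
\[
\erisk_T(x):=\frac1{|T|}\sum_{i\in T}\ell(x,\rS_i).
\]
The minimizers of $\erisk_{[N]}$ over $X$ are the \emph{SAA solutions}.
\end{definition}

\begin{definition}
Let $\eps\in(0,1)$ and $\gamma\in(0,1]$. Let $q_x(u):=\inf\{t\in[0,\infty]:\PP\{\ell(x,\rS)\le t\}\ge u\}$. The \emph{conditioned risk} of $x$ is
\[
\risk_\eps(x):=\frac1{1-\eps}\int_0^{1-\eps}q_x(u)\,du .
\]
We call $x\in X$ an \emph{$(\eps,\gamma)$-solution} if $\risk_\eps(x)\le(1+\gamma)\risk^*$.
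\end{definition}

Thus $\risk_\eps(x)$ is the expected cost given the cheapest event of probability $1-\eps$, with ties broken at random. Every $(\eps,\gamma)$-solution satisfies $p(x)\ge1-\eps$.

\begin{remark}\label{rem:necessary}
Rare scenarios must be excluded even when their cost is finite. Let $X=[0,1]$. Let the cost be $1+|x-s|/\rho^2$ with probability $\rho$ and $1$ otherwise, where $s\in\{0,1\}$ is unknown. Then $\risk^*=1$, and with probability $(1-\rho)^N$ the data do not reveal $s$. Hence, for one value of $s$, any given estimator has risk at least $1/(2\rho)$ with probability at least $(1-\rho)^N/2$. Since $\rho$ can be arbitrarily small, no sample size controls the unconditioned risk.
\end{remark}

\section{General PAC-Bayesian Theorem}
We first show that a decision with a large conditioned risk rarely looks good on fresh data. The following inequality replaces the second-moment argument of \citet{SO22}. It is proved in Appendix~\ref{app:moment}.

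\begin{lemma}\label{lem:moment}
If $0<v<\infty$ and $\risk_\eps(x)\ge v$, then
\[
\E\bigl[\exp\bigl(-\eps\,\ell(x,\rS)/v\bigr)\bigr]\le e^{-\eps}.
\]
\end{lemma}

There is no variance term on the right-hand side. The reason is that a more widely spread cost also has a larger gap between its mean and its conditioned mean. This is why our rate contains $1/\gamma$ rather than $1/\gamma^2$.

\begin{definition}
A Borel set $B\subset X$ is \emph{$(t,c)$-detectable} if $\PP\{\erisk_{[n]}(x)\le t\}\le e^{-cn}$ for all $x\in B$ and $n\ge1$.
\end{definition}

This property is preserved when $t$ or $c$ decreases.

\begin{corollary}\label{cor:detect}
The set of points that are not $(\eps,\gamma)$-solutions is $\bigl((1+\gamma/2)\risk^*,\ \eps\gamma/4\bigr)$-detectable.
\end{corollary}
\begin{proof}
Choose a finite $v$ with $(1+\gamma)\risk^*<v\le\risk_\eps(x)$, and let $t=(1+\gamma/2)\risk^*$. Then $t/v\le1-\gamma/4$. Markov's inequality and Lemma~\ref{lem:moment} give $\PP\{\erisk_{[n]}(x)\le t\}\le\exp(\eps nt/v-\eps n)\le e^{-\eps\gamma n/4}$.
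\end{proof}

To pass to data-dependent decisions, we compare a posterior with finitely many priors. Each prior may use part of the data.

\begin{theorem}\label{thm:general}
For each $a$ in a finite set $\mathcal{A}$, fix $T_a\subset[N]$ with $|T_a|\ge n>0$. Let $\PP_a$ be a data-dependent distribution that depends only on $(\rS_i)_{i\notin T_a}$. Let $\hat x$ be drawn from a data-dependent distribution $\QQ$, and fix $W\ge1$ and $t\ge0$. Let $E$ be an event, determined by the data, on which some $a\in\mathcal{A}$ satisfies
\[
\QQ\le W\,\PP_a\qquad\text{and}\qquad\QQ\{x:\erisk_{T_a}(x)\le t\}=1 .
\]
Then every $(t,c)$-detectable set $B$ satisfies
\[
\PP\bigl(E\cap\{\hat x\in B\}\bigr)\le|\mathcal{A}|\,W e^{-cn}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. Convexity has not been used so far. It enters in the next section, through the construction of the priors.

\section{Learning Decisions with Feasibility and Cost Guarantees}

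\subsection{The Optimal Sample Size}\label{sec:batch}
Let $\delta\in(0,1)$ and $m\in\mathbb{N}$, and set
\[
k:=\max\{2d+2,\ \lceil4\log(2/\delta)\rceil\},\qquad N:=26km .
\]
Split $[N]$ into batches $T_1,\dots,T_{26k}$ of size $m$. For a non-empty $I\subset[26k]$, let
\begin{equation}\label{eq:minmax}
t_I:=\min_{x\in X}\ \max_{j\in I}\ \erisk_{T_j}(x),
\end{equation}
and let $x_I$ be the minimizer of least Euclidean norm. The \emph{batch estimator} is $\hat x:=x_{\hat I}$, where $\hat I$ minimizes $t_I$ among all sets of size $k$, with a fixed rule for ties. In other words, $\hat x$ minimizes the $k$-th smallest batch average.

\begin{theorem}\label{thm:batch}
If $B$ is $\bigl((1+1/m)\risk^*,\ 11/m\bigr)$-detectable, then $\PP\{\hat x\in B\}\le\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:batch}. Its union bound runs over sets of batches, whose number does not depend on $m$. Hence no logarithm of the accuracy appears. Combining the theorem with Corollary~\ref{cor:detect} gives our main upper bound.

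\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass} hold and let $m=\lceil44/(\eps\gamma)\rceil$. With probability at least $1-\delta$, the batch estimator is an $(\eps,\gamma)$-solution. It uses
\[
N=O\Bigl(\frac{d+\log(1/\delta)}{\eps\gamma}\Bigr)
\]
scenarios, where the implied constant is universal.
\end{corollary}

If the finite costs have a bounded second moment, the obstruction in Remark~\ref{rem:necessary} disappears. Then only the infeasible scenarios have to be excluded.

\begin{corollary}\label{cor:additive}
Suppose in addition that $\E[\ell(x,\rS)^2\mid\ell(x,\rS)<\infty]\le\sigma^2$ whenever $p(x)\ge1-\eps$, where $\sigma>0$. Let $\eta>0$ and $m=\lceil\max\{11/\eps,\ 88\sigma^2/\eta^2\}\rceil$. With probability at least $1-\delta$, the point $x=\hat x$ satisfies
\[
p(x)\ge1-\eps\qquad\text{and}\qquad\E[\ell(x,\rS)\mid\ell(x,\rS)<\infty]\le\risk^*+\eta .
\]
The sample size is $O\bigl((d+\log(1/\delta))(1/\eps+\sigma^2/\eta^2)\bigr)$.
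\end{corollary}

The proof is in Appendix~\ref{app:additive}.

\subsection{A Tractable Posterior}
Finding $\hat I$ is a combinatorial problem. At a logarithmic cost in sample size, it can be replaced by solving SAA problems slightly inexactly. For a dataset of size $M$, define
\[
\hat v:=\min_{x\in X}\erisk_{[M]}(x),\qquad\mathcal{N}:=\bigl\{x\in X:\erisk_{[M]}(x)\le(1+1/M)\hat v\bigr\}.
\]
Our posterior is $\mathcal{U}(\mathcal{N})$. The set $\mathcal{N}$ can be arbitrarily small or of lower dimension, so we cannot compare it with a fixed prior. However, $O(d)$ scenarios suffice to locate it up to a controlled factor in volume.

\begin{lemma}\label{lem:prior}
There is a family of at most $(M+1)^{5d+1}$ data-dependent distributions $\PP_a$ with the following properties. Each $\PP_a$ depends only on the scenarios in a fixed index set of size at most $5d+1$. Almost surely, some $a$ satisfies
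\[
\mathcal{U}(\mathcal{N})\le(c_0d)^{2d}(2M^3)^d\ \PP_a .
\]
\end{lemma}

\begin{theorem}\label{thm:random}
There is a universal constant $C$ such that the following holds under Assumption~\ref{ass}. Take $\lceil13\log(2/\delta)\rceil$ independent datasets, each of size
\[
M\ge\frac{C}{\eps\gamma}\Bigl(d\log\frac{2d}{\eps\gamma}+\log\frac1\delta\Bigr).
\]
Select a dataset with the smallest value $\hat v$, and draw $\hat x$ from its posterior $\mathcal{U}(\mathcal{N})$. With probability at least $1-\delta$, the point $\hat x$ is an $(\eps,\gamma)$-solution.
\end{theorem}

The proofs are in Appendices~\ref{app:prior} and~\ref{app:random}.

\begin{remark}
Consider \eqref{eq:lp} with rational data and a polytope $X$. Then $\mathcal{N}$ is the projection of an explicit polyhedron of polynomial size. Linear programming provides $\hat v$, the affine hull of $\mathcal{N}$ and a separation oracle. Random walks \citep{DFK91,LV06} then sample from $\mathcal{U}(\mathcal{N})$ within total variation distance $\delta$ in polynomial time, in the real-number model customary for these methods. This adds $\delta$ to the failure probability.
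\end{remark}

\section{Lower Bounds}

\subsection{Arbitrary Estimators}
Corollary~\ref{cor:main} is optimal in all four parameters simultaneously.

\begin{theorem}\label{thm:lower}
Let $\eps,\gamma\le1/48$ and $\delta\le1/8$. Suppose that a possibly randomized estimator uses $N$ scenarios and returns an $(\eps,\gamma)$-solution with probability at least $1-\delta$ for every two-stage linear program with $X=[0,1]^d$ and costs in $[0,1]$. Then
\[
N\ge\frac{d+\log(1/\delta)}{11520\,\eps\gamma}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses Assouad's method.

\subsection{Exact Sample Average Approximation}
The inexactness in Theorem~\ref{thm:random} cannot be dropped.

\begin{theorem}\label{thm:saa}
Let $d\ge2$ and $n_2\ge4$ be even, let $\eps\le1/2$, and let
\[
1\le N\le\frac{d\,(n_2-2)}{64\,\eps}.
\]
There is a two-stage linear program satisfying Assumption~\ref{ass} with the following properties:
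\begin{enumerate}
\item[i)] The set $X$ is a box in $\R^d$. The second stage has $n_2$ variables and $m_2=O(d+n_2\log(dn_2))$ constraints. Only its right-hand side is random.
\item[ii)] With probability at least $1/2$, every SAA solution $x$ based on $N$ scenarios has $p(x)<1-\eps$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:saa}. The sampled costs steer the first-stage variables to numbers whose digits record how often each scenario was drawn. The second stage reads these digits and is infeasible whenever the digit of the current scenario is zero.

\begin{remark}
For $d\le n_2$ and constant confidence, Corollary~5 of \citet{CL22} gives the sample size $O\bigl(d\,(n_2\log\log n_2+\log(2/\eps))/\eps\bigr)$ for programs of this size. Their leading term is therefore tight up to the factor $\log\log n_2$. In particular, SAA admits no feasibility bound in terms of $d$, $\eps$ and $\delta$ alone, even for $d=2$. On the same programs, Corollary~\ref{cor:main} with $\gamma=1$ needs only $O(d/\eps)$ scenarios.
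\end{remark}

\section{Conclusion}
Conditioning on the well-behaved scenarios yields a finite-sample theory for convex stochastic programs without relatively complete recourse. The minimax sample size depends on the problem only through the number of first-stage variables. The size of the second stage does matter for exact SAA, but it drops out when the minimizer is replaced by a random near-minimizer.

\paragraph{Limitations.}
We do not know a polynomial-time implementation of the batch estimator, and the tractable posterior loses logarithmic factors. The constants are not optimized. Our benchmark is the optimal value $\risk^*$ of the original problem, not the smaller value $\min_x\risk_\eps(x)$. Integer variables are not covered. Finally, the program in Theorem~\ref{thm:saa} depends on $N$ and has coefficients of widely differing magnitudes. It rules out a general guarantee, but is consistent with the better behaviour that \citet{CL22} observe in their experiments.

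\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:helly} ii)}\label{app:helly}
\begin{proof}
Take a minimal subfamily $C_1,\dots,C_s$ whose intersection $K'$ has the same affine hull $V$ as $K$. After a translation, $0\in K'$. By minimality, there are points $y_i\in\bigcap_{j\ne i}C_j$ with $y_i\notin V$. Choose a linear functional $\varphi$ that vanishes on $V$ and at none of the $y_i$.

Suppose that $s\ge2d+1$. After a change of sign, $\varphi$ is positive at $d+1$ of the $y_i$. These points are linearly dependent, and a dependence must have coefficients of both signs. Hence
\[
y:=\sum_{i\in I}a_iy_i=\sum_{i\in J}a_iy_i
\]
for disjoint non-empty sets $I,J$ and numbers $a_i>0$, which we scale to have total sum at most one. Since $0\in C_j$, the first expression gives $y\in C_j$ for $j\notin I$. The second gives $y\in C_j$ for $j\notin J$. Thus $y\in K'\subset V$, which contradicts $\varphi(y)>0$.
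\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}
\begin{proof}
Let $q$ be the quantile function of $\rY:=\eps\,\ell(x,\rS)/v$, and let $s:=q(1-\eps)$. The hypothesis reads
\[
\int_0^{1-\eps}q(u)\,du\ge\eps(1-\eps),
\]
so $s\ge\eps$. If $s=\infty$, then $\E[e^{-\rY}]\le1-\eps\le e^{-\eps}$.

Otherwise, put $g(s):=s/(1-e^{-s})$. Concavity and monotonicity give $1-e^{-y}\ge\min\{y,s\}/g(s)$ for all $y\in[0,\infty]$. Therefore
\[
\E[1-e^{-\rY}]\ge\frac1{g(s)}\Bigl(\int_0^{1-\eps}q(u)\,du+\eps s\Bigr)\ge\frac{\eps(1+s-\eps)}{g(s)} .
\]
The function $g(s)-s=s/(e^s-1)$ is decreasing, and $g(\eps)\ge1$. Hence
\[
g(s)\le g(\eps)+s-\eps\le g(\eps)(1+s-\eps).
\]
It follows that $\E[1-e^{-\rY}]\ge\eps/g(\eps)=1-e^{-\eps}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
\begin{proof}
By the assumptions on $E$,
\[
\mathbf{1}_E\,\QQ(B)\le W\sum_{a\in\mathcal{A}}\int_B\ind{\erisk_{T_a}(x)\le t}\ \PP_a(dx).
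\]
Fix $a$ and condition on $(\rS_i)_{i\notin T_a}$. This fixes $\PP_a$ and leaves the law of $(\rS_i)_{i\in T_a}$ unchanged. By Fubini's theorem and detectability, the integral has conditional expectation at most $e^{-cn}$. Taking expectations proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:batch}}\label{app:batch}
\begin{proof}
Let $t:=(1+1/m)\risk^*$ and $E:=\{t_{\hat I}\le t\}$. The $26k$ events $\{\erisk_{T_j}(x^*)\le t\}$ are independent. By Lemma~\ref{lem:tails}~i), each has probability at least $1/13$. If $k$ of them occur, so does $E$. The Chernoff bound for a binomial variable with mean $2k$ gives
\[
\PP(E^c)\le e^{-k/4}\le\delta/2 .
\]

Next we show that, almost surely, every $I$ of size $k$ has a subset $J$ of size $d+1$ with $x_J=x_I$. The value $t_I$ is finite almost surely. Consider the convex subsets of $\R^{d+1}$ given by
\begin{align*}
C_j&:=\{(x,s):x\in X,\ \erisk_{T_j}(x)\le s\}\qquad(j\in I),\\
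C_0&:=\{(x,s):s<t_I\}\cup\{(x,t_I):\|x\|<\|x_I\|\}.
\end{align*}
By the definition of $(x_I,t_I)$, these sets have no common point. By Lemma~\ref{lem:helly}~i), some subfamily of at most $d+2$ of them has no common point. This subfamily includes $C_0$, since all the other sets contain $(x_I,t_I)$. Extend its remaining indices to a set $J\subset I$ of size $d+1$. Then $t_J=t_I$, the point $x_I$ solves \eqref{eq:minmax} for $J$, and no solution has smaller norm. Hence $x_J=x_I$.

Now apply Theorem~\ref{thm:general} with $\QQ$ the point mass at $\hat x$ and $W=1$. Let $\mathcal{A}$ consist of the pairs $a=(I,J)$ with $|I|=k$, $J\subset I$ and $|J|=d+1$. Let $\PP_a$ be the point mass at $x_J$, and let $T_a:=\bigcup_{j\in I\setminus J}T_j$. On $E$, the hypotheses hold for $\hat I$ and the subset just constructed. Moreover,
\[
|T_a|=(k-d-1)m\ge\frac{km}2,\qquad|\mathcal{A}|\le\binom{26k}{k}2^k\le(52e)^k\le e^{5k}.
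\]
Thus $\PP(E\cap\{\hat x\in B\})\le e^{5k-11k/2}=e^{-k/2}\le\delta/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:additive}}\label{app:additive}
\begin{proof}
Since $p(x^*)=1$, we have $\risk^*\le\sigma$. Also $m\ge\max\{11,88\sigma^2/\eta^2\}\ge2\sigma/\eta$. Hence $t:=(1+1/m)\risk^*\le\risk^*+\eta/2$.

Let $x$ violate the conclusion. The event $\{\erisk_{[n]}(x)\le t\}$ requires all $n$ costs to be finite. If $p(x)<1-\eps$, its probability is therefore at most $e^{-\eps n}$. Otherwise, condition on all $n$ costs being finite. They are then independent and identically distributed, with mean above $t+\eta/2$ and second moment at most $\sigma^2$. Lemma~\ref{lem:tails}~ii) bounds the probability by $\exp(-n\eta^2/(8\sigma^2))$. Both bounds are at most $e^{-11n/m}$, so Theorem~\ref{thm:batch} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prior}}\label{app:prior}
\begin{proof}
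Write $\ell_i:=\ell(\cdot,\rS_i)$. For $I,J\subset[M]$ with $I\ne\emptyset$, define
\[
\tau_I:=\min_{x\in X}\max_{i\in I}\ell_i(x),\qquad K_{I,J}:=\{x\in X:\ell_j(x)\le2M\tau_I\ \text{ for all }j\in J\}.
\]
Index the priors by the pairs $a=(I,J)$ with $1\le|I|\le d+1$ and $|J|\le4d$. There are at most $(M+1)^{5d+1}$ such pairs. Let $\PP_a:=\mathcal{U}(K_{I,J})$, or $\mathcal{U}(X)$ if $K_{I,J}$ is empty. This prior depends only on the scenarios indexed by $I\cup J$.

Let $\tau:=\tau_{[M]}$ and $K:=K_{[M],[M]}$. Almost surely $\hat v<\infty$, and non-negativity gives
\[
\hat v\le\tau\le M\hat v .
\]
We first compare $\mathcal{N}$ with $K$. Every $x\in\mathcal{N}$ satisfies $\ell_j(x)\le(M+1)\hat v\le2M\tau$ for all $j$, so $\mathcal{N}\subset K$. Conversely, let $\bar x$ minimize $\erisk_{[M]}$ and let $s:=1/(2M^3)$. For $y\in K$, convexity gives
\[
\erisk_{[M]}\bigl((1-s)\bar x+sy\bigr)\le\hat v+2Ms\tau\le(1+1/M)\hat v .
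\]
Thus $(1-s)\bar x+sK\subset\mathcal{N}$. Consequently, $\mathcal{N}$ and $K$ have the same affine hull $V$. With volumes taken in $V$,
\begin{equation}\label{eq:vol}
\vol(K)\le(2M^3)^d\vol(\mathcal{N}).
\end{equation}

We now compare $K$ with one of the sets $K_{I,J}$. The sets $\{x\in X:\ell_i(x)<\tau\}$ have no common point. By Lemma~\ref{lem:helly}~i), some $I$ with $|I|\le d+1$ satisfies $\tau_I=\tau$. The set $K$ is the intersection of the convex sets $C_j:=\{x\in X:\ell_j(x)\le2M\tau\}$. By part~ii), some $J_1$ with $|J_1|\le2d$ satisfies $K_{I,J_1}\subset V$.

If $V$ is a point, then $K_{I,J_1}=\mathcal{N}$ and we are done. Otherwise, apply part~iii) inside $V$ to the sets $C_j\cap V$, obtaining an index set $J_2$ with $|J_2|\le2d$. For $J:=J_1\cup J_2$, we get
\[
\mathcal{N}\subset K\subset K_{I,J}\subset V,\qquad\vol(K_{I,J})\le(c_0d)^{2d}\vol(K).
\]
The density of $\mathcal{U}(\mathcal{N})$ with respect to $\mathcal{U}(K_{I,J})$ is at most $\vol(K_{I,J})/\vol(\mathcal{N})$. The claim now follows from \eqref{eq:vol}.
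\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}
\begin{proof}
Let $r:=\lceil13\log(2/\delta)\rceil$, and let $B$ be the set of points that are not $(\eps,\gamma)$-solutions. For large $C$ we have $M\ge36d/\gamma$.

Consider one dataset, a draw $\tilde x$ from its posterior, and the event $E:=\{\hat v\le(1+1/M)\risk^*\}$. For each prior $\PP_a$ of Lemma~\ref{lem:prior}, let $T_a$ be the set of indices it does not use. Then $|T_a|\ge M-5d-1\ge M/2$. On $E$, every $x\in\mathcal{N}$ has total cost at most $M(1+1/M)^2\risk^*\le(M+3)\risk^*$. By non-negativity,
\[
\erisk_{T_a}(x)\le\frac{M+3}{M-5d-1}\,\risk^*\le\Bigl(1+\frac{18d}M\Bigr)\risk^*\le\Bigl(1+\frac\gamma2\Bigr)\risk^* .
\]
Corollary~\ref{cor:detect} and Theorem~\ref{thm:general} yield
\[
\PP(E\cap\{\tilde x\in B\})\le(M+1)^{5d+1}(c_0d)^{2d}(2M^3)^d\,e^{-\eps\gamma M/8}\le\exp\Bigl(c_1d\log M-\frac{\eps\gamma M}8\Bigr)
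\]
for a universal constant $c_1$. Use $\log M\le\lambda M+\log(1/\lambda)$ with $\lambda=\eps\gamma/(16c_1d)$. The right-hand side is then at most
\[
\exp\Bigl(c_1d\log\frac{16c_1d}{\eps\gamma}-\frac{\eps\gamma M}{16}\Bigr)\le\frac\delta{2r},
\]
provided that $C$ is large enough.

We may assume that a point is drawn for each of the $r$ datasets before one is selected. With probability at least $1-\delta/2$, every dataset satisfying $E$ yields an $(\eps,\gamma)$-solution. Since $\hat v\le\erisk_{[M]}(x^*)$, Lemma~\ref{lem:tails}~i) gives $\PP(E)\ge1/13$. The dataset with the smallest $\hat v$ therefore satisfies $E$, except with probability at most $(12/13)^r\le\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Set $\mu:=\max\{\eps,\gamma\}$, $\rho:=\min\{\eps,\gamma\}/\mu$ and $\eta:=12\mu\le1/4$. Let $a:=0$ if $\eps\le\gamma$, and $a:=1$ otherwise.

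For $\omega\in\{0,1\}^d$, define a scenario distribution as follows. With probability $1-\rho$, the cost is the constant $a$. Otherwise, draw $i$ uniformly from $[d]$, and draw $s\in\{0,1\}$ equal to $\omega_i$ with probability $1/2+\eta$. The cost is then $|x_i-s|$. All costs are affine on $X$ with values in $[0,1]$, so they have the form \eqref{eq:lp}. With $\Delta_\omega(x):=\|x-\omega\|_1/d$, we have
\[
\risk^*=(1-\rho)a+\rho(1/2-\eta),\qquad\risk(x)-\risk^*=2\eta\rho\,\Delta_\omega(x).
\]

Since the costs are at most one, $(1-\eps)\risk_\eps(x)\ge\risk(x)-\eps$. Let $x$ be an $(\eps,\gamma)$-solution. If $\eps\le\gamma$, then $\risk^*\le\rho$, and hence $\risk(x)-\risk^*\le\eps+\gamma\rho=2\mu\rho$. If $\eps>\gamma$, then $1-\risk(x)\le\rho$, so
\[
\risk_\eps(x)\ge\risk(x)-\frac{\eps(1-\risk(x))}{1-\eps}\ge\risk(x)-2\eps\rho .
\]
In this case $\risk(x)-\risk^*\le\gamma+2\eps\rho=3\mu\rho$. In both cases $\Delta_\omega(x)\le1/8$. The estimator therefore satisfies, for every $\omega$,
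\begin{equation}\label{eq:close}
\PP_\omega\{\Delta_\omega(\hat x)>1/8\}\le\delta,\qquad\E_\omega[\Delta_\omega(\hat x)]\le1/4 .
\end{equation}

Put $D:=16N\rho\eta^2=2304\,N\eps\gamma$. If $\omega$ and $\omega'$ differ in $j$ coordinates, the Kullback--Leibler divergence between the laws of the datasets is
\[
\frac{Nj\rho}d\cdot2\eta\log\frac{1+2\eta}{1-2\eta}\le\frac{jD}d .
\]
If they differ only in coordinate $i$, Pinsker's inequality gives
\[
\E_\omega|\hat x_i-\omega_i|+\E_{\omega'}|\hat x_i-\omega'_i|\ge1-\sqrt{D/(2d)} .
\]
Averaging over $i$ and $\omega$ and using \eqref{eq:close}, we obtain $D\ge d/2$.

By \eqref{eq:close}, the estimator also distinguishes $\omega=(0,\dots,0)$ from $\omega=(1,\dots,1)$ with both error probabilities at most $\delta$. The Bretagnolle--Huber inequality bounds their sum from below by $e^{-D}/2$. Hence $D\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. Together, the two bounds give $5D\ge d+\log(1/\delta)$.
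\end{proof}

\subsection{Proof of Theorem~\ref{thm:saa}}\label{app:saa}
\begin{proof}
Write $d=2b$ and $n_2=2r+2$, so that $N\le br/(16\eps)$. Set
\[
L:=\lceil\log_2(4br)\rceil,\qquad A:=2L,\qquad w:=\frac1{8A^2},\qquad\lambda_k:=4(wA)^k\quad(k\in[r]).
\]

\emph{Step 1: Reading digits.}
Define continuous functions $\psi,P$ on $[0,A]$ that are affine between consecutive integers. Let $\psi$ equal $0$ at even integers and $A$ at odd integers. Let $P(0)=0$, and let $P$ have slope $2Al$ on $[l,l+1]$. At each interior integer, the slope of $P$ increases by $2A$ and the slope of $\psi$ changes by $\pm2A$. Hence $P+\psi$ and $P-\psi$ are convex.

For $j\in\{0,\dots,L-1\}$, let $I_j:=[2j,2j+1]$. Let $P_j$ be the affine function, of slope $4Aj$, that agrees with $P$ on $I_j$. For all $\xi\in[0,A]$,
\begin{equation}\label{eq:growth}
P(\xi)-P_j(\xi)\ge2A\dist(\xi,I_j),\qquad|\psi(\xi)-A(\xi-2j)|\le2A\dist(\xi,I_j).
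\end{equation}
For $y=(y_0,\dots,y_r)\in[0,A]^{r+1}$, define
\[
\Phi(y):=\sum_{k=1}^rw^k\bigl(P(y_{k-1})+|y_k-\psi(y_{k-1})|\bigr),\qquad H:=\max\Phi .
\]
Fix $j_1,\dots,j_r\in\{0,\dots,L-1\}$. We claim that the minimizers of $\Phi(y)-y_0\sum_kj_k\lambda_k$ are exactly the points with
\begin{equation}\label{eq:orbit}
y_{k-1}\in I_{j_k}\quad\text{and}\quad y_k=\psi(y_{k-1})\qquad\text{for all }k\in[r].
\end{equation}
Such points exist: take $y_r=0$ and $y_{k-1}=2j_k+y_k/A$.

To prove the claim, put $s_{r+1}:=0$ and $s_k:=4Aj_k+wAs_{k+1}$. By induction, $0\le s_k\le4A^2$, so $0\le ws_k\le1/2$. Moreover $ws_1=\sum_kj_k\lambda_k$, and telescoping gives
\[
ws_1y_0=\sum_{k=1}^rw^k(s_ky_{k-1}-ws_{k+1}y_k).
\]
Write $e_k:=|y_k-\psi(y_{k-1})|$ and $d_k:=\dist(y_{k-1},I_{j_k})$. Up to an additive constant, $\Phi(y)-ws_1y_0$ equals
\[
\sum_{k=1}^rw^k\Bigl[(P-P_{j_k})(y_{k-1})+e_k+ws_{k+1}\bigl(y_k-A(y_{k-1}-2j_k)\bigr)\Bigr].
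\]
By \eqref{eq:growth}, the $k$-th bracket is at least $2Ad_k+e_k-\frac12(e_k+2Ad_k)=Ad_k+e_k/2$. It vanishes when $d_k=e_k=0$. This proves the claim.

\emph{Step 2: The program.}
The first-stage decision is $x=(u_i,v_i)_{i\in[b]}\in X:=([0,A]\times[0,H])^b$, with first-stage cost $\sum_iv_i$. Each scenario $(i,k)\in[b]\times[r]$ has probability $2\eps/(br)$. The remaining probability belongs to a null scenario $(i,k)=(0,0)$.

In scenario $(i,k)$, the second stage minimizes $\tau\ge0$ over $\tau$, $y\in[0,A]^{r+1}$ and $z\in\R^r$. The constraints are, for all $i'\in[b]$ and $k'\in[r]$,
\begin{gather*}
z_{k'}\ge P(y_{k'-1})+|y_{k'}-\psi(y_{k'-1})|,\\
|y_0-u_{i'}|\le A\,\ind{i'\ne i},\qquad\sum_{l=1}^rw^lz_l\le v_{i'}+H\,\ind{i'\ne i},\\
y_{k'-1}\ge2\cdot\ind{k'=k},\qquad\tau\ge N\lambda_{k'}\bigl(A\,\ind{k'=k}-y_0\bigr).
\end{gather*}
The functions $P\pm\psi$ are convex with at most $A$ affine pieces. So each constraint in the first line is equivalent to at most $2A$ linear inequalities. This is a linear program with $2r+2$ variables and $O(b+Ar)$ constraints, and only its right-hand side depends on the scenario.

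The null scenario is always feasible at second-stage cost zero, by taking $y=0$ and $z=0$. Any other scenario $(i,k)$ is feasible if and only if there is a $y\in[0,A]^{r+1}$ with
\begin{equation}\label{eq:feasible}
y_0=u_i,\qquad\Phi(y)\le v_i,\qquad y_{k-1}\ge2 .
\end{equation}
Its second-stage cost is then $N\lambda_k(A-u_i)$. The decision with $(u_i,v_i)=(A,H)$ for all $i$ is feasible in every scenario. Thus Assumption~\ref{ass} and property~i) hold.

\emph{Step 3: The sample.}
Let $j_{ik}$ be the number of draws of the scenario $(i,k)\in[b]\times[r]$. It is binomial with mean at most $1/8$. Hence $\PP\{j_{ik}\ge L\}\le8^{-L}\le1/(4br)$. Markov's inequality gives $\PP\{\sum_{i,k}j_{ik}\ge br/2\}\le1/4$. With probability at least $1/2$, therefore, all $j_{ik}$ are less than $L$ and more than $br/2$ of them vanish. Fix such a sample.

\emph{Step 4: The SAA solutions.}
The SAA problem separates over $i$. Block $i$ minimizes $v_i-u_i\sum_kj_{ik}\lambda_k$, subject to feasibility for the drawn scenarios $(i,k)$. We show that every minimizer is infeasible for every scenario $(i,k)$ with $j_{ik}=0$.

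If no scenario of block $i$ was drawn, then $v_i=0$ at every minimizer. In that case \eqref{eq:feasible} fails for all $k$, because $y_{k-1}\ge2$ implies $\Phi(y)>0$.

Otherwise, let $\kappa$ be the minimal value in Step~1 for the digits $j_k=j_{ik}$. Every pair $(u_i,v_i)$ that is feasible for the drawn scenarios admits a $y$ with $y_0=u_i$ and $\Phi(y)\le v_i$. For every such $y$,
\begin{equation}\label{eq:chain}
v_i-u_i\sum_kj_{ik}\lambda_k\ \ge\ \Phi(y)-y_0\sum_kj_{ik}\lambda_k\ \ge\ \kappa .
\end{equation}
If $y$ satisfies \eqref{eq:orbit}, the pair $(y_0,\Phi(y))$ attains the value $\kappa$. This pair is feasible for the drawn scenarios, because $j_{ik}\ge1$ implies $y_{k-1}\ge2$. So the optimal value of the block is $\kappa$.

At any minimizer $(u_i,v_i)$, equality therefore holds throughout \eqref{eq:chain}. Hence every $y$ with $y_0=u_i$ and $\Phi(y)\le v_i$ satisfies \eqref{eq:orbit}. If $j_{ik}=0$, this forces $y_{k-1}\in[0,1]$, and \eqref{eq:feasible} fails.

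Every SAA solution is thus infeasible for more than $br/2$ scenarios, each of probability $2\eps/(br)$. Its recourse likelihood is less than $1-\eps$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Amenta and Ziegler(1999)]{AZ99} N.~Amenta and G.~M. Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemporary Mathematics}, 223, 1999.
\bibitem[B\'ar\'any et~al.(1982)]{BKP82} I.~B\'ar\'any, M.~Katchalski and J.~Pach. Quantitative Helly-type theorems. \emph{Proceedings of the AMS}, 86:109--114, 1982.
\bibitem[Bartl and Mendelson(2021)]{BM21} D.~Bartl and S.~Mendelson. On Monte-Carlo methods in convex stochastic optimization. arXiv:2101.07794, 2021.
\bibitem[Blanchard and Fleuret(2007)]{BF07} G.~Blanchard and F.~Fleuret. Occam's hammer. In \emph{COLT}, 2007.
\bibitem[Boucheron et~al.(2013)]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
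\bibitem[Burla and Livni(2026)]{BL26} T.~Burla and R.~Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.
\bibitem[Calafiore and Campi(2005)]{CC05} G.~Calafiore and M.~C. Campi. Uncertain convex programs: Randomized solutions and confidence levels. \emph{Mathematical Programming}, 102, 2005.
\bibitem[Campi and Garatti(2008)]{CG08} M.~C. Campi and S.~Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM Journal on Optimization}, 19, 2008.
\bibitem[Campi and Garatti(2011)]{CG11} M.~C. Campi and S.~Garatti. A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. \emph{Journal of Optimization Theory and Applications}, 148, 2011.
\bibitem[Catoni(2007)]{Cat07} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes--Monograph Series 56, 2007.
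\bibitem[Charikar et~al.(2005)]{CCP05} M.~Charikar, C.~Chekuri and M.~P\'al. Sampling bounds for stochastic optimization. In \emph{APPROX-RANDOM}, 2005.
\bibitem[Chen and Luedtke(2022)]{CL22} R.~Chen and J.~Luedtke. On sample average approximation for two-stage stochastic programs without relatively complete recourse. \emph{Mathematical Programming}, 196:719--754, 2022. Numbering as in arXiv:1912.13078.
\bibitem[Dyer et~al.(1991)]{DFK91} M.~Dyer, A.~Frieze and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{Journal of the ACM}, 38, 1991.
\bibitem[Feige(2006)]{Fei06} U.~Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM Journal on Computing}, 35, 2006.
\bibitem[Feldman(2016)]{Fel16} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NIPS}, 2016. arXiv:1608.04414.
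\bibitem[Katchalski(1971)]{Kat71} M.~Katchalski. The dimension of intersections of convex sets. \emph{Israel Journal of Mathematics}, 10, 1971.
\bibitem[Lam and Li(2021)]{LL21} H.~Lam and F.~Li. General feasibility bounds for sample average approximation via Vapnik--Chervonenkis dimension. arXiv:2103.01324, 2021.
\bibitem[Laviolette and Marchand(2007)]{LM07} F.~Laviolette and M.~Marchand. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. \emph{Journal of Machine Learning Research}, 8, 2007.
\bibitem[Liu(2020)]{Liu20} R.~P. Liu. On feasibility of sample average approximation solutions. \emph{SIAM Journal on Optimization}, 30, 2020. arXiv:1904.00137.
\bibitem[Lov\'asz and Vempala(2006)]{LV06} L.~Lov\'asz and S.~Vempala. Hit-and-run from a corner. \emph{SIAM Journal on Computing}, 35, 2006.
\bibitem[Nasz\'odi(2016)]{Nas16} M.~Nasz\'odi. Proof of a conjecture of B\'ar\'any, Katchalski and Pach. \emph{Discrete \& Computational Geometry}, 55, 2016. arXiv:1503.07491.
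\bibitem[Rockafellar and Wets(1998)]{RW98} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem[Shapiro et~al.(2021)]{SDR21} A.~Shapiro, D.~Dentcheva and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming: Modeling and Theory}. SIAM, third edition, 2021.
\bibitem[Shapiro and Nemirovski(2005)]{SN05} A.~Shapiro and A.~Nemirovski. On complexity of stochastic programming problems. In \emph{Continuous Optimization}. Springer, 2005.
\bibitem[Shmoys and Swamy(2006)]{SS06} D.~B. Shmoys and C.~Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. \emph{Journal of the ACM}, 53, 2006.
\bibitem[Sucker and Ochs(2022)]{SO22} M.~Sucker and P.~Ochs. PAC-Bayesian learning of optimization algorithms. arXiv:2210.11113, 2022.
\bibitem[Swamy(2008)]{Swamy11} C.~Swamy. Algorithms for probabilistically-constrained models of risk-averse stochastic optimization with black-box distributions. arXiv:0805.0389, 2008.
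\end{thebibliography}

\end{document}
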